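# Convergence and divergence of conjugate gradient iterates for smooth convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorems for nonlinear conjugate gradient algorithms control the gradients, not the iterates. We ask whether the iterates converge when the objective function is convex, has a Lipschitz gradient, and has bounded level sets. We obtain the following results.

(i) For every Armijo constant $\rho<1/2$ there is a $C^\infty$ function of this kind in six variables on which the Fletcher–Reeves, Polak–Ribière–Polyak, Hestenes–Stiefel, Dai–Yuan, Hager–Zhang, and Zhang–Zhou–Li algorithms generate the same nonconvergent sequence. Every step is exact and satisfies the strong Wolfe conditions. In higher dimensions the same failure occurs for every rule that uses only a fixed number of recent points and gradients and reduces to the linear conjugate gradient method on quadratics. This includes limited-memory BFGS.

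(ii) For the Fletcher–Reeves algorithm with exact steps that satisfy the Armijo condition, convergence of the iterates is guaranteed if and only if $\rho\ge1/2$ or the dimension is at most two.

(iii) A safeguarded conjugate gradient algorithm has convergent iterates for every convex function with a Lipschitz gradient and a minimizer.

**MSC:** 90C25; 90C30; 65K05

**Keywords:** Conjugate gradient; Convex function; Convergence of iterates; Line search; Counterexample

## 1 Introduction

Conjugate gradient algorithms store only a few vectors, and for this reason they are a standard tool for the large-scale model

$$\min\{f(x)\mid x\in\mathbb R^n\}.$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.1}$$

The Fletcher–Reeves (FR), conjugate descent (CD), and Dai–Yuan (DY) formulas are

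$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Replacing the numerators by $g_{k+1}^Ty_k$ gives the Polak–Ribière–Polyak (PRP), Liu–Storey (LS), and Hestenes–Stiefel (HS) formulas (see [1–3]). Among the three-term directions are that of Zhang, Zhou, and Li [4],

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{\|g_k\|^2}, \tag{1.2}$$

and that of Nazareth [5],

$$d_{k+1}=-y_k+\frac{y_k^Ty_k}{y_k^Td_k}d_k+\frac{y_{k-1}^Ty_k}{y_{k-1}^Td_{k-1}}d_{k-1}, \tag{1.3}$$

whose last term is omitted for $k=0$.

The step length is usually required to satisfy the Armijo condition

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k, \tag{1.4}$$

and the customary range is $\rho\in(0,1/2)$. The strong Wolfe line search adds $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$, where $\sigma\in(\rho,1)$. The Yuan–Wei–Lu (YWL) line search [6] requires, with $\rho_1\in(0,\rho)$,

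$$\begin{aligned}f_{k+1}&\le f_k+\rho\alpha_kg_k^Td_k+\alpha_k\min[-\rho_1g_k^Td_k,\ \rho\alpha_k\|d_k\|^2/2],\\ g_{k+1}^Td_k&\ge\sigma g_k^Td_k+\min[-\rho_1g_k^Td_k,\ \rho\alpha_k\|d_k\|^2].\end{aligned}$$

We call a step *exact* if $g_{k+1}^Td_k=0$. An exact step along a descent direction that satisfies (1.4) is admissible for both line searches. For YWL, note that the first minimum is nonnegative and the second right-hand side is at most $(\sigma-\rho_1)g_k^Td_k<0$.

The classical global convergence theorems [7–10] conclude that $\liminf\|g_k\|=0$. Yuan and Hu [11] proposed a three-term direction with the sufficient descent property $g_k^Td_k\le-c\|g_k\|^2$ and the trust region property $\|d_k\|\le C\|g_k\|$. They proved $\|g_k\|\to0$ under the YWL line search and compared their direction with (1.2) and (1.3). In their conclusion they attribute convergence of the sequence $\{x_k\}$ itself to sufficient descent, and they present the trust region property as an aid to the proof. This suggests the question studied here: do conjugate gradient iterates with sufficient descent converge, at least for a smooth convex function? Its minimizer need not be unique, so $g_k\to0$ does not answer the question.

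The counterexamples of Powell [12] and Dai [13] use nonconvex functions and keep the gradients away from zero; see [14] for recent work in this direction. For analytic functions, Absil, Mahony, and Andrews [15] proved convergence of bounded line search iterates under an angle condition, which the classical conjugate gradient formulas do not enforce.

For convex functions with a minimizer, the iterates of steepest descent with Armijo backtracking converge [16], and so do those of Nesterov's method [17, 18]. On the negative side, Bolte and Pauwels [19] found a convex function on which steepest descent with exact steps does not converge. This is the closest earlier result, but it concerns a method without memory, and its statement does not include (1.4). A related example for the Frank–Wolfe algorithm is in [20]. Recent work on conjugate gradient algorithms for convex functions [21, 22] concerns rates for function values. To our knowledge, the question above has not been answered.

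We prove the following for convex functions with a Lipschitz gradient.

- For every $\rho<1/2$, the classical algorithms can generate bounded nonconvergent iterates with $g_k^Td_k=-\|g_k\|^2$ and with exact steps satisfying (1.4). The function is $C^\infty$ and coercive. Three variables suffice for FR, CD, and DY, six for PRP, HS, LS, and (1.2), and nine for (1.3).
- In dimension $3(m+1)$, the same failure occurs for every extension of the linear conjugate gradient method whose direction depends only on the last $m+1$ points and gradients.
- For FR with exact steps satisfying (1.4), and for bounded level sets, convergence of the iterates is guaranteed exactly when $\rho\ge1/2$ or $n\le2$.
- A safeguarded algorithm, whose line search is always well defined, has convergent iterates whenever a minimizer exists.

Section 2 presents the safeguarded algorithm, and Sect. 3 proves the convergence results. Section 4 states the divergence theorem and derives its consequences. Sections 5 and 6 contain its proof. Throughout, $\|\cdot\|$ is the Euclidean norm.

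## 2 A safeguarded conjugate gradient algorithm

With exact steps, (1.1) gives $g_k^Td_k=-\|g_k\|^2$. We use the classical scaling $D_k=d_k/\|g_k\|^2$, $t_k=\alpha_k\|g_k\|^2$. The FR algorithm with exact steps is then equivalent to

$$D_k=D_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad g_k^TD_{k-1}=0,\qquad x_{k+1}=x_k+t_kD_k,\qquad t_k>0, \tag{2.1}$$

with $D_{-1}=0$. Here $g_k^TD_k=-1$, so (1.4) becomes

$$f_k-f_{k+1}\ge\rho t_k. \tag{2.2}$$

Given distinct vectors $D_{k-1}$ and $D_k$, the first two relations in (2.1) hold if and only if

$$D_k^TD_{k-1}=\|D_{k-1}\|^2,\qquad g_k=\frac{D_{k-1}-D_k}{\|D_k\|^2-\|D_{k-1}\|^2}. \tag{2.3}$$

The critical value in (2.2) will turn out to be $\rho=1/2$. An exact step need not achieve this decrease. We therefore allow inexact steps and correct the direction:

$$D_k=\theta_kD_{k-1}-w_kg_k,\qquad w_k=\frac{1+2\theta_kg_k^TD_{k-1}}{\|g_k\|^2}. \tag{2.4}$$

**Algorithm 2.1** Safeguarded conjugate gradient algorithm

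- Step 1: Choose $x_0$ and $\gamma\in(0,1]$. Set $D_{-1}=0$ and $k=0$.
- Step 2: If $g_k=0$, stop.
- Step 3: Put $\theta_k=1/\max\{1,-4g_k^TD_{k-1}\}$ and compute $D_k$ by (2.4).
- Step 4: Choose $t_k\in[\gamma\bar t_k,\bar t_k]$, where $\bar t_k=\max\{t\ge0\mid f(x_k+tD_k)\le f_k-t/2\}$.
- Step 5: Set $x_{k+1}=x_k+t_kD_k$, increase $k$ by one, and go to Step 2.

For convex $f$ and $\gamma=1/2$, Step 4 is carried out by doubling or halving a trial step. No Lipschitz constant is needed.

## 3 Convergence of the iterates

In this section we consider only infinite runs, since a run that stops has found a minimizer.

**Assumption 1**

- (i) The function $f$ is convex, and its set $S$ of minimizers is nonempty. The minimum value is $f^*$.
- (ii) The gradient of $f$ is Lipschitz continuous with constant $L$.

**Lemma 3.1** *Under Assumption 1, Algorithm 2.1 is well defined, $w_k>0$, and $t_k\|D_k\|^2\ge\gamma/(2L)$. The direction $d_k=D_k/w_k$ has the form (1.1) and satisfies $g_k^Td_k\le-\|g_k\|^2/2$. On a strictly convex quadratic, the choice $t_k=\bar t_k$ gives the linear conjugate gradient method.*

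*Proof* Step 3 gives $\theta_kg_k^TD_{k-1}\ge-1/4$, so $w_k\|g_k\|^2\ge1/2$. By (2.4),

$$g_k^TD_k=-\tfrac12\left(1+w_k\|g_k\|^2\right)\le-\tfrac34 .$$

Dividing the equality by $w_k$ gives sufficient descent. Since $f$ is convex and bounded below, the set in Step 4 is a compact interval. The inequality $f(x_k+tD_k)\le f_k-3t/4+Lt^2\|D_k\|^2/2$ shows that $\bar t_k\ge1/(2L\|D_k\|^2)$.

Let $f$ be quadratic with Hessian $A$, and suppose that $g_k^TD_{k-1}=0$. Then (2.4) reduces to (2.1), and $f(x_k+tD_k)=f_k-t+t^2D_k^TAD_k/2$. Thus $\bar t_k=1/(D_k^TAD_k)$, which is the exact step. Induction completes the proof. □

The next proof views $x_k$ as an average of an auxiliary sequence, a device known for the heavy ball method [23]. Its last step compares two accumulation points, as in [17, 18]. The weights used here are built from the future step lengths.

**Theorem 3.1** *Let Assumption 1 hold. Suppose that $D_{-1}=0$, that (2.4) holds with $\theta_k\in[0,1]$ and $w_k>0$, and that*

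$$x_{k+1}=x_k+t_kD_k,\qquad f_{k+1}\le f_k-t_k/2,\qquad t_k\|D_k\|^2\ge c>0 .$$

*Then $\{x_k\}$ converges to a point of $S$. Moreover, for all $p\in S$ and $N\ge1$,*

$$\|x_N-p\|^2+2cN(f_N-f^*)\le\|x_0-p\|^2. \tag{3.1}$$

*Proof* Let $T_k\ge0$ satisfy $T_k=t_k+\theta_{k+1}T_{k+1}$, and put $z_k=x_k+\theta_kT_kD_{k-1}$. Then

$$z_{k+1}=x_k+T_kD_k=z_k-w_kT_kg_k. \tag{3.2}$$

Using $w_k\|g_k\|^2-2\theta_kg_k^TD_{k-1}=1$ and then convexity, we get

$$\begin{aligned}\|z_{k+1}-p\|^2&=\|z_k-p\|^2-w_kT_k\left[2g_k^T(x_k-p)-T_k\right]\\&\le\|z_k-p\|^2-w_kT_k\left[2(f_k-f^*)-T_k\right].\end{aligned} \tag{3.3}$$

First take $T_N=0$ and define $T_k$ for $k<N$ by the recursion. Then $z_0=x_0$, $z_N=x_N$, and $T_k\le\sum_{j=k}^{N-1}t_j\le2(f_k-f_N)$. The last bracket in (3.3) is therefore at least $2(f_N-f^*)$. Also, (2.4) gives $w_k=\|D_k\|^2-\theta_k^2\|D_{k-1}\|^2$, so

$$\sum_{k<N}w_kT_k=\sum_{k<N}\|D_k\|^2\left(T_k-\theta_{k+1}^2T_{k+1}\right)\ge\sum_{k<N}t_k\|D_k\|^2\ge cN .$$

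Summing (3.3) proves (3.1). In particular, $\{x_k\}$ is bounded and its accumulation points lie in $S$.

Now take

$$T_k=\sum_{j\ge k}\theta_{k+1}\cdots\theta_j\,t_j\le2(f_k-f^*),$$

where an empty product equals one. By (3.3), $\|z_k-p\|$ converges for every $p\in S$. Let $p$ and $q$ be accumulation points of $\{x_k\}$. Subtracting the two squared distances shows that $(p-q)^Tz_k$ has a limit $a$.

By (3.2), $x_{k+1}$ lies on the segment $[x_k,z_{k+1}]$. Hence, for $j>k$, the point $x_j$ lies in the convex hull of $x_k,z_{k+1},\dots,z_j$. Let $x_k\to p$ and $x_j\to q$ along subsequences with $j>k$. We find that $(p-q)^Tq$ lies between $(p-q)^Tp$ and $a$. In the same way, $(p-q)^Tp$ lies between $(p-q)^Tq$ and $a$. The two numbers are therefore equal, and $p=q$. □

**Corollary 3.1** *Let Assumption 1 hold, and put $R=\operatorname{dist}(x_0,S)$.*

- *(i) The iterates of Algorithm 2.1 converge to a minimizer, and $f_N-f^*\le LR^2/(\gamma N)$.*
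- *(ii) Suppose that $0\le\beta_k\le\beta_k^{\rm FR}$ in (1.1), and that all steps are exact and satisfy (1.4) with $\rho=1/2$. Then the iterates converge to a minimizer, and $f_N-f^*\le LR^2/(2N)$.*

*Proof* Part (i) follows from Lemma 3.1 and Theorem 3.1. For (ii), use the scaling of Sect. 2 with $\theta_{k+1}=\beta_k/\beta_k^{\rm FR}$ and $w_k=\|g_k\|^{-2}$. Since $1=y_k^TD_k\le Lt_k\|D_k\|^2$, we may take $c=1/L$. □

In the plane, any positive Armijo constant suffices.

**Theorem 3.2** *Let $n\le2$, let Assumption 1 hold, and let $\{x\mid f(x)\le f_0\}$ be bounded. If the FR algorithm takes exact steps that satisfy (1.4) with a fixed $\rho>0$, then its iterates converge to a minimizer.*

*Proof* For $n=1$ one step suffices, so let $n=2$. We have $\sum t_k<\infty$, $Lt_k\|D_k\|^2\ge1$, and $\|D_k\|^2=\sum_{j\le k}\|g_j\|^{-2}$. These relations force $\liminf\|g_k\|=0$. Hence $f_k\to f^*$ and $r_k:=\operatorname{dist}(x_k,S)\to0$. We may assume that $\Delta:=\operatorname{diam}S>0$.

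Let $\mathcal L_k$ be the line through $x_k$ and $x_{k+1}$, oriented by $D_k$. For $k\ge1$, let $\varphi_k\in(0,\pi/2)$ be the angle between $D_{k-1}$ and $D_k$. Put $T_k=\sum_{j\ge k}t_j$ and $v_k=T_k\|D_k\|$. For $p\in S$ we have $\rho T_k\le f_k-f^*\le g_k^T(x_k-p)$. Since $g_k$ is normal to $\mathcal L_{k-1}$, (2.1) yields

$$v_k\sin\varphi_k=\frac{T_k}{\|g_k\|}\le\frac{\operatorname{dist}(p,\mathcal L_{k-1})}{\rho},\qquad v_k\cos\varphi_k=v_{k-1}-\|s_{k-1}\|. \tag{3.4}$$

Take $p$ nearest to $x_k$ and use $1-\cos\varphi\le\varphi\sin\varphi$. This gives

$$v_k-v_{k-1}+\|s_{k-1}\|\le r_k\varphi_k/\rho. \tag{3.5}$$

The set $S$ lies strictly on the side of $\mathcal L_{k-1}$ to which $-g_k$ points, and $D_k$ turns toward that side. Call $k$ a *switch* if $S$ lies on different sides of $\mathcal L_{k-1}$ and $\mathcal L_k$. At a switch, $S$ lies in the wedge with apex $x_k$ spanned by $D_{k-1}$ and $D_k$. For the nearest $p$ we then have $\operatorname{dist}(p,\mathcal L_{k-1})\le r_k\sin\varphi_k$. Thus $v_k\le r_k/\rho$ at every switch.

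Suppose that no index strictly between $k$ and $l$ is a switch, and put $\Lambda=\sum_{j=k}^{l-1}\|s_j\|$. The unit gradients then rotate in a constant sense, by the angles $\varphi_j$. Suppose that $\varphi_a+\dots+\varphi_b\ge2\pi$, where $k<a\le b<l$. Choose $p\in S$ with $\|p-x_a\|\ge\Delta/2$. Some $g_j$ with $a\le j\le b+1$ makes an angle of at most $\pi/4$ with $p-x_a$. Since $g_j^T(p-x_j)\le0$, it follows that $\|x_j-x_a\|\ge\Delta/3$.

Split the indices $k+1,\dots,l-1$ into consecutive groups with angle sums in $[2\pi,5\pi/2)$ and a remainder with sum below $2\pi$. There are at most $3\Lambda/\Delta$ groups, so

$$\sum_{j=k+1}^l\varphi_j\le8(1+3\Lambda/\Delta).$$

Put $\bar r_k=\sup_{j\ge k}r_j$, and let $k$ be so large that $48\bar r_k\le\rho\Delta$. Summing (3.5) gives

$$\Lambda\le2v_k+16\bar r_k/\rho .$$

If there are finitely many switches, the path has finite length and the proof is finished. Otherwise, the length between consecutive switches tends to zero. Every accumulation point of the switch iterates belongs to $S$ and is the apex of a right-angled wedge containing $S$. The normal cone of $S$ at such a point has angle at least $\pi/2$. Normal cones at distinct points have disjoint interiors, so there are at most four such points.

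A bounded sequence with vanishing increments and finitely many accumulation points converges. Hence the switch iterates converge, and so does $\{x_k\}$. □

## 4 Divergence of the classical algorithms

The following theorem is the main result.

**Theorem 4.1** *Let $\rho\in(0,1/2)$, let $M\ge1$ be an integer, and let $n\ge3M$. There are a point $x_0$ and a coercive convex function $f\in C^\infty(\mathbb R^n)$, with bounded derivatives of every positive order, for which the FR algorithm with exact steps generates an infinite sequence with the following properties.*

- *(i) The point $x_{k+1}$ is the unique minimizer of $f$ on the search line, (1.4) holds, and $g_k^Td_k=-\|g_k\|^2$.*
- *(ii) $g_j^Tg_k=0$ whenever $0<|j-k|<M$.*
- *(iii) $f_k\to\min f$ and $g_k\to0$, but the bounded sequence $\{x_k\}$ does not converge.*

Corollary 3.1(ii), Theorem 3.2, and the case $M=1$ give a complete classification for FR with exact steps.

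**Corollary 4.1** *Fix $n$ and $\rho\in(0,1)$. Consider all FR runs with exact steps satisfying (1.4), on functions on $\mathbb R^n$ that satisfy Assumption 1 and have bounded level sets. All of these runs converge if and only if $\rho\ge1/2$ or $n\le2$.*

Property (ii) transfers the example to other algorithms.

**Corollary 4.2** *With exact steps, the sequence of Theorem 4.1 is also generated by*

- *(i) CD and DY, for every $M$;*
- *(ii) PRP, HS, LS, their nonnegative truncations, the Hager–Zhang algorithm [10], and (1.2), if $M\ge2$;*
- *(iii) the recurrence (1.3), if $M\ge3$;*
- *(iv) limited-memory BFGS [24] with $m\ge1$ stored pairs and positive multiples of the identity as initial matrices, if $M\ge m+1$.*

*If $M\ge2$, Powell's restart test $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$ [25] is never triggered.*

*Proof* Along the sequence, $\|g_k\|^2=-g_k^Td_k=d_k^Ty_k$, which proves (i). If $M\ge2$, then $g_{k+1}^Tg_k=0$ and $g_{k+1}^Ty_k=\|g_{k+1}\|^2>0$. The Hager–Zhang direction differs from HS, and (1.2) from PRP, by a term containing the factor $g_{k+1}^Td_k=0$. This proves (ii) and the last assertion.

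If $M\ge3$, the right-hand side of (1.3) equals

$$-g_{k+1}+g_k+(1+\beta_k^{\rm FR})d_k-\beta_{k-1}^{\rm FR}d_{k-1}=-g_{k+1}+\beta_k^{\rm FR}d_k .$$

In case (iv), $g_{k+1}$ is orthogonal to $D_k$ and to $g_{k-m+1},\dots,g_k$. By (2.1), it is orthogonal to every stored $s_j$, and it is also orthogonal to every stored $y_j$ with $j<k$. A BFGS update of an inverse matrix $H$ with the pair $(s_j,y_j)$ therefore multiplies $Hg_{k+1}$ by $I-s_jy_j^T/(y_j^Ts_j)$. Only the last update has an effect, and the resulting direction is a positive multiple of the HS direction. □

These formulas are instances of a general obstruction. A *rule of memory $m$* is a map that assigns a direction to the list $(x_j,g_j)$, $\max\{0,k-m\}\le j\le k$, and has no other input. We say that it *extends the linear conjugate gradient method* if, with exact steps on any strictly convex quadratic and from any starting point, it gives positive multiples of the FR directions until the minimizer is reached.

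**Corollary 4.3** *Take $M=m+1$ in Theorem 4.1. With exact steps, every rule of memory $m$ that extends the linear conjugate gradient method generates the nonconvergent sequence of that theorem.*

*Proof* By induction, it suffices to show that the rule returns a positive multiple of $D_k$ on the list ending at $(x_k,g_k)$. Let $a=\max\{0,k-m\}$. The vectors $g_a,\dots,g_k$ are mutually orthogonal. By (2.1), they are also orthogonal to $D_{a-1}$. If $a>0$, put the pair $(x_{a-1},-D_{a-1}/\|D_{a-1}\|^2)$ in front of the list.

The resulting list satisfies (2.1) with a zero incoming direction, and all its gradients are mutually orthogonal. Within this list, $g_i^TD_j=-1$ for $i\le j$ and $g_i^TD_j=0$ for $i>j$. Thus $y_i^Ts_j=t_j\delta_{ij}$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the steps $s_j$, and put

$$A=\Pi+\sum_iy_iy_i^T/t_i .$$

Then $A$ is positive definite and $As_j=y_j$. The list is therefore the beginning of a linear conjugate gradient run on a quadratic with Hessian $A$. Its next direction is a positive multiple of $D_k$, so the rule returns such a multiple. □

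## 5 The spiral construction

As in [12, 13, 19], we prescribe the iterates first and construct the function afterwards. In this section and the next, $f_k$ and $g_k$ are prescribed data, and

$$\ell_k(x)=f_k+g_k^T(x-x_k).$$

Fix $\rho\in(0,1/2)$. A *block* consists of points $x_1,\dots,x_N\in\mathbb R^3$, values $f_1,\dots,f_N$ with $f_N=0$, an incoming vector $D_0$, and data $g_k\ne0$, $D_k$, $t_k$ for $1\le k<N$. For these $k$ we require (2.1) and

$$f_k-f_{k+1}>\rho t_k,\qquad \ell_k(x_j)<f_j\quad(1\le j\le N,\ j\ne k). \tag{5.1}$$

The *free region* of the block is the open convex set

$$Z=\{x\mid\ell_k(x)<0,\ 1\le k<N\}.$$

It contains $x_N$, and later iterates will be placed in it. We need a block that travels far while its free region still contains a point near the start. Let $\mathbf e=(0,0,1)$.

**Lemma 5.1** *There is a constant $C_\rho$ such that, for every $N\ge4$, there are a block with $N$ points and $D_0=0$, and a number $\zeta_N>0$, with the following properties.*

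- *(i) The origin belongs to $Z$.*
- *(ii) All points are within $C_\rho$ of the segment $[0,\zeta_N\mathbf e]$. Moreover, $\|x_1\|\le C_\rho$ and $\|x_N-\zeta_N\mathbf e\|\le C_\rho$.*
- *(iii) As $N\to\infty$, we have $\zeta_N\to\infty$ and $\mathbf e^TD_1/\|D_1\|\to0$.*

Powell [25] observed that FR can spiral on a planar quadratic. Our block is a perturbation of the FR spiral for the Euclidean norm in the plane. We make the spiral shrink slightly more slowly and add a small constant slope along its axis.

*Proof* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The number $\varepsilon\in(0,1/4]$ will be taken sufficiently small, depending only on $\rho$. The positive constants $c$, and the constants in $O(\cdot)$ and $\asymp$, are independent of $\varepsilon$, $N$, and the indices.

*Step 1: Directions and gradients.* For $1\le k\le N$ put

$$V_k=k^{1+2\varepsilon},\qquad h_k=k^{-1/2+\varepsilon},\qquad \tau=\varepsilon V_N^{-1/2},\qquad q_k=\tau^2V_k\le\varepsilon^2 .$$

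For $k\ge2$ define $\varphi_k\in(0,\pi/2)$ and $G_k$ by

$$\cos\varphi_k=(V_{k-1}/V_k)^{1/2},\qquad G_k=(V_k-V_{k-1})^{-1/2}.$$

Let $u_1=1$, $u_k=e^{i\varphi_k}u_{k-1}$, and $\nu_k=-iu_k$. Then

$$\sqrt{V_k}\,u_k=\sqrt{V_{k-1}}\,u_{k-1}-\nu_{k-1}/G_k .$$

Set

$$D_0=0,\qquad D_k=\frac{(\sqrt{V_k}\,u_k,\ \tau V_k)}{1+q_k}.$$

Direct calculation gives $\|D_k\|^2=V_k/(1+q_k)$ and $D_k^TD_{k-1}=\|D_{k-1}\|^2$. Defining $g_k$ by (2.3), we obtain $g_1=-(u_1,\tau)$ and

$$g_k=(\gamma_k,-\tau),\qquad \gamma_k=G_k\nu_{k-1}\left(1+q_{k-1}+iq_{k-1}\tan\varphi_k\right)\qquad(k\ge2). \tag{5.2}$$

We have $1/k\le\sin^2\varphi_k\le(1+2\varepsilon)/k$. Hence, for $k\ge2$,

$$\begin{gathered}\varphi_k\asymp\sin\varphi_k\asymp\tan\varphi_k\asymp k^{-1/2},\qquad G_k\asymp k^{-\varepsilon},\\ q_k-q_{k-1}=O(\varepsilon^2/k),\qquad h_k/h_{k-1}-\cos\varphi_k=O(\varepsilon/k).\end{gathered} \tag{5.3}$$

The formula $V_k-V_{k-1}=(1+2\varepsilon)\int_{k-1}^ks^{2\varepsilon}ds$ also gives

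$$\varepsilon\log\frac{k+1}k\le\log\frac{G_k}{G_{k+1}}\le\varepsilon\log\frac k{k-1}. \tag{5.4}$$

*Step 2: The points $x_2,\dots,x_N$.* For $2\le k\le N$ put

$$b_k=\frac{h_k-h_{k-1}\cos\varphi_k}{\sin\varphi_k}=O(\varepsilon h_{k-1}k^{-1/2}),\qquad p_k=\nu_{k-1}(h_{k-1}+ib_k).$$

Since $\nu_{k-1}=e^{-i\varphi_k}\nu_k$, we also have

$$p_k=\nu_k\left[h_k+i(b_k\cos\varphi_k-h_{k-1}\sin\varphi_k)\right].$$

Therefore $p_{k+1}-p_k=\Lambda_ku_k$, where

$$\Lambda_k=h_{k-1}\sin\varphi_k+b_{k+1}-b_k\cos\varphi_k=(1+O(\varepsilon))h_{k-1}\sin\varphi_k>0 .$$

Define $\zeta_2=0$, $\zeta_{k+1}=\zeta_k+\tau\sqrt{V_k}\Lambda_k$, and $x_k=(p_k,\zeta_k)$. Then $x_{k+1}=x_k+t_kD_k$ with

$$t_k=\frac{(1+q_k)\Lambda_k}{\sqrt{V_k}}=(1+O(\varepsilon))G_kh_{k-1}\sin^2\varphi_k. \tag{5.5}$$

Furthermore,

$$\zeta_N\asymp\tau\sum_{k=2}^{N-1}k^{-1/2+2\varepsilon}\asymp\varepsilon N^\varepsilon,\qquad \tau\zeta_N\asymp\varepsilon^2N^{-1/2}. \tag{5.6}$$

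*Step 3: The values.* Write $p_k=R_ke^{i\omega_k}$, choosing

$$\omega_k=-\frac\pi2+\sum_{j=2}^{k-1}\varphi_j+\arctan\frac{b_k}{h_{k-1}},$$

and write $\gamma_k=a_ke^{i\omega_k}(1+i\psi_k)$ with $a_k$ and $\psi_k$ real. The arctangent is $O(\varepsilon k^{-1/2})$, so (5.2) gives

$$\begin{gathered}R_k=h_{k-1}\left(1+O(\varepsilon^2/k)\right),\qquad \psi_k=O(\varepsilon k^{-1/2}),\\ a_k=(1+q_{k-1})G_k\left(1+O(\varepsilon^2/k)\right).\end{gathered} \tag{5.7}$$

For small $\varepsilon$, (5.3), (5.4), and (5.7) imply

$$\log\frac{R_k}{R_{k+1}}\asymp\frac1k,\qquad \log\frac{a_k}{a_{k+1}}\asymp\frac\varepsilon k,\qquad \omega_{k+1}-\omega_k\asymp\frac1{\sqrt k}. \tag{5.8}$$

Define a convex function $\Phi$ on $[0,R_2]$ as follows. Let $\Phi(0)=0$ and $\Phi'=a_N$ on $[0,R_N]$. Let $\Phi'(R_k)=a_k$, and let $\log\Phi'$ be an affine function of $\log R$ between consecutive radii. By (5.8), the slopes of these affine functions are at least $\kappa$, where $\kappa=c\varepsilon\le1$. Set

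$$f_k=\Phi(R_k)-\tau\zeta_k\qquad(2\le k\le N).$$

We will subtract $f_N$ from all values at the end.

By (5.3), (5.4), and (5.7),

$$f_k-f_{k+1}\ge a_{k+1}(R_k-R_{k+1})=(1+O(\varepsilon))G_kh_{k-1}(1-\cos\varphi_k).$$

Comparison with (5.5) gives

$$\frac{f_k-f_{k+1}}{t_k}\ge\frac{1-O(\varepsilon)}{1+\cos\varphi_k}\ge\frac12-O(\varepsilon)>\rho .$$

*Step 4: The convexity inequalities.* Let $j\ne k$ belong to $\{2,\dots,N\}$, and put $\Theta=\omega_j-\omega_k$. The axial terms cancel, and

$$f_j-\ell_k(x_j)=B+a_kR_j(1-\cos\Theta-\psi_k\sin\Theta), \tag{5.9}$$

where $B=\int_{R_k}^{R_j}(\Phi'(R)-a_k)\,dR$.

On $[R_N,R_2]$, the derivative $\Phi'(R)$ is at least $a_k(R/R_k)^\kappa$ for $R\ge R_k$, and at most this quantity for $R\le R_k$. With $v=\log(R_j/R_k)\ne0$, integration gives

$$B\ge a_kR_j\left(\frac{e^{\kappa v}+\kappa e^{-v}}{1+\kappa}-1\right)\ge\frac{\kappa a_kR_j}{1+\kappa}\left(e^{-v}-1+v\right)\ge c\varepsilon a_kR_j\min\{v^2,1\}. \tag{5.10}$$

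Suppose first that $|\Theta|\le\pi$. By (5.8), $|\Theta|\ge ck^{-1/2}$, so $|\sin(\Theta/2)|\ge|\psi_k|$ for small $\varepsilon$. Hence

$$1-\cos\Theta-\psi_k\sin\Theta=2\sin\tfrac\Theta2\left(\sin\tfrac\Theta2-\psi_k\cos\tfrac\Theta2\right)\ge0,$$

and (5.9) is positive.

Suppose next that $|\Theta|>\pi$. The last estimate in (5.8) gives $|\sqrt j-\sqrt k|\ge c$. The first then gives $|v|\ge c|\log(j/k)|\ge ck^{-1/2}$. Thus $B\ge c\varepsilon a_kR_j/k$. On the other hand,

$$1-\cos\Theta-\psi_k\sin\Theta\ge1-\sqrt{1+\psi_k^2}\ge-O(\varepsilon^2/k).$$

For small $\varepsilon$, (5.9) is again positive.

*Step 5: The first point.* Put

$$t_1=\varepsilon^{-2},\qquad x_1=x_2-t_1D_1,\qquad f_1=g_1^Tx_1-3,$$

so that $\ell_1(x)=g_1^Tx-3$. Since $R_j\le2$, we have $\ell_1(x_j)\le-1-\tau\zeta_j<f_j$ for $j\ge2$. Also $f_1=\ell_1(x_2)+t_1$, and so

$$f_1-f_2=t_1-O(1)>\rho t_1 .$$

For $k\ge2$, (5.2) gives $\|g_k\|^2\le G_2^2+O(\varepsilon^2)\le2^{-2\varepsilon}+O(\varepsilon^2)$. Hence $\|g_k\|\le1-c\varepsilon$. Since $\|D_1\|\le1$ and $\ell_k(x_2)\le f_2$, for small $\varepsilon$ we get

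$$\ell_k(x_1)\le f_2+(1-c\varepsilon)t_1=f_1-c/\varepsilon+O(1)<f_1 .$$

This completes the verification of (5.1).

*Step 6: The free region.* We have $\ell_1(0)=-3$, and $\ell_k(0)=\Phi(R_k)-a_kR_k\le0$ for $k\ge2$. Moreover $a_NR_N\asymp N^{-1/2}$, so (5.6) gives

$$f_N=a_NR_N-\tau\zeta_N>0$$

for small $\varepsilon$. After subtracting $f_N$ from all values, we have a block with $0\in Z$.

Now fix $\varepsilon$. Part (ii) holds with $C_\rho=\varepsilon^{-2}+2$. Part (iii) follows from (5.6) and $\tau\to0$. □

The next lemma places a block along a given segment and attaches it to a given incoming direction.

**Lemma 5.2** *Let $a\ne b$ be points of $\mathbb R^3$, let $\delta>0$, and let $D$ be either zero or not parallel to $b-a$. There are $N$ and $\bar\lambda>0$, and a family of blocks with $N$ points depending continuously on $\lambda\in[0,\bar\lambda]$, with the following properties.*

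- *(i) $x_1=a$ and $D_0=\lambda D$.*
- *(ii) All points are at distance less than $\delta$ from $[a,b]$, and $\|x_N-b\|<\delta$.*
- *(iii) There is a point $z\in Z$, continuous in $\lambda$, with $\|z-a\|<\delta$.*

*Proof* Blocks are preserved by rigid motions. They are also preserved when all $x_k$, $f_k$, and $t_k$ are multiplied by one positive number. Apply to the block of Lemma 5.1 the map

$$x\mapsto a+\frac{\|b-a\|}{\zeta_N}P(x-x_1),$$

where $P$ is a rotation taking $\mathbf e$ to $(b-a)/\|b-a\|$. Let $z$ be the image of the origin. For large $N$, (ii) and (iii) hold for every such $P$. This settles the case $D=0$.

Let $D\ne0$. The admissible rotations $P_\vartheta$ are parametrized by an angle, whose origin we choose so that

$$D^TP_\vartheta D_1=A\cos\vartheta+B,\qquad A\ge0 .$$

Since $D$ is not parallel to $b-a$, Lemma 5.1(iii) gives $|B|<A$ for large $N$. Fix such an $N$. For small $\lambda\ge0$, the equation $D^TP_\vartheta D_1=\lambda\|D\|^2$ has a continuous solution $\vartheta(\lambda)$.

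With this rotation, the first identity in (2.3) holds for $k=1$ and $D_0=\lambda D$. Redefine $g_1$ by the second identity and keep all other data. Then (2.1) holds, and at $\lambda=0$ the vector $g_1$ is unchanged. The finitely many strict inequalities (5.1) and $\ell_k(z)<0$ therefore persist on some interval $[0,\bar\lambda]$. □

## 6 The proof of Theorem 4.1

We first show that data on widely separated scales can be interpolated by one smooth convex function.

**Lemma 6.1** *Let $(x_k,g_k,f_k)_{k\ge0}$ be data in $\mathbb R^n$ with $\|x_k\|\le1/2$. Let the indices be partitioned into consecutive nonempty finite sets $I_1,I_2,\dots$. Let $0<\mu_m\le A_m$ satisfy*

$$A_{m+1}\le\frac{\mu_m}{40},\qquad \sum_mA_m\left(\frac{A_m}{\mu_m}\right)^p<\infty\quad\text{for every }p\ge0. \tag{6.1}$$

*Suppose that, for $k\in I_m$, we have $\|g_k\|\le A_m$, $f_k\ge\mu_m$, and*

$$\ell_k(x_j)\le f_j-\mu_m\quad(j\in I_m\setminus\{k\}),\qquad \ell_k(x_j)\le-\mu_m\quad(j>\max I_m). \tag{6.2}$$

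*Then there is a coercive convex $C^\infty$ function $f\ge0$, with bounded derivatives of every positive order, such that $f(x_k)=f_k$, $\nabla f(x_k)=g_k$, and $\nabla^2f(x_k)$ is positive definite for every $k$.*

*Proof* Fix a smooth even probability density supported in the unit ball. Let $J_m$ be its rescaling to the radius $r_m=\mu_m/(40A_m)$. Put $\Omega(x)=\sqrt{1+\|x\|^2}$.

Fix $K$. We construct nonnegative smooth convex functions $h_K,\dots,h_1$, in this order, with three properties:

- $h_m$ is $2A_m$-Lipschitz;
- $h_m$ vanishes near every $x_j$ with $j>\max I_m$;
- $H_m=h_m+\dots+h_K$ interpolates the values and gradients indexed by $I_m\cup\dots\cup I_K$.

Suppose that $H=H_{m+1}$ has been constructed, with $H_{K+1}=0$. By (6.1), $H$ is $(\mu_m/10)$-Lipschitz. It vanishes at the points indexed by $I_{K+1}$, so $0\le H\le\mu_m/10$ at all data points. For $k\in I_m$ put

$$\tilde\ell_k(x)=\ell_k(x)-H(x_k)-\nabla H(x_k)^T(x-x_k)+\frac{\mu_m}{10}\left[\Omega(x-x_k)-(\Omega*J_m)(0)\right].$$

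This function is convex and $2A_m$-Lipschitz. At each data point it differs from $\ell_k$ by at most $3\mu_m/10$. Within distance $2r_m$ of that point it changes by at most $\mu_m/10$.

By (6.2) and $f_k\ge\mu_m$, the function $\max\{0,\max_{k\in I_m}\tilde\ell_k\}$ therefore equals $\tilde\ell_k$ on the ball of radius $2r_m$ about $x_k$, for each $k\in I_m$. It vanishes on the corresponding balls about all later points.

Let $h_m$ be the convolution of this maximum with $J_m$. Since $J_m$ and $\Omega$ are even, for $k\in I_m$ we get

$$h_m(x_k)=f_k-H(x_k),\qquad \nabla h_m(x_k)=g_k-\nabla H(x_k),\qquad \nabla^2h_m(x_k)\succeq\frac{\mu_m}{30}I .$$

The three properties follow. In addition, $\sup\|\nabla^{p+1}h_m\|\le C_pA_mr_m^{-p}$, where $C_p$ depends only on $p$ and the fixed density.

By (6.1), each derivative of positive order of $H_1$ is bounded uniformly in $K$. Also $H_1(x_0)=f_0$. By the Arzelà–Ascoli theorem, a subsequence converges with all derivatives, locally uniformly, as $K\to\infty$. The limit has all the required properties except possibly coercivity. To obtain it, add a mollification of $\max\{0,\|x\|-2\}$ that vanishes on the unit ball. □

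*Proof of Theorem 4.1* The proof has three steps.

*Step 1: A sequence in $\mathbb R^3$ that moves back and forth.* Let $r=1/(4\sqrt M)$, and let $U_0$ be the open ball of radius $r$ about the origin. Choose $a_1,b_1\in U_0$ with $\|a_1-b_1\|=r$. Put $D^{(1)}=0$, $\lambda_0=1$, and $Q_0=10M^2$.

At stage $m\ge1$ we have an open convex set $U_{m-1}$, distinct points $a_m,b_m\in U_{m-1}$, and a vector $D^{(m)}$ that is zero or not parallel to $b_m-a_m$. Choose $0<\delta_m\le2^{-m-2}r$ such that the $\delta_m$-neighborhood of $[a_m,b_m]$ lies in $U_{m-1}$. Apply Lemma 5.2 to these data.

By continuity and compactness, there is $Q_m\ge\max\{2Q_{m-1},N\}$ with the following two properties for all $\lambda\in[0,\bar\lambda]$:

- $\|g_k\|$, $\|D_k\|$, and $f_k$ are at most $Q_m$;
- the inequalities (5.1) and $\ell_k(z)<0$ hold with a margin of at least $2/Q_m$.

Since $Q_m$ does not depend on $\lambda$, we may now choose

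$$0<\lambda_m\le\min\{\bar\lambda,\ \lambda_{m-1}e^{-Q_m}\}. \tag{6.3}$$

Take the block with parameter $\lambda_m$ and replace its data $(g_k,f_k,t_k,D_k)$ by $(\lambda_mg_k,\lambda_mf_k,\lambda_mt_k,D_k/\lambda_m)$. The result is a block with the same points and with incoming vector exactly $D^{(m)}$.

Let $a_{m+1}$ be its last point and $D^{(m+1)}$ its last direction. Put

$$U_m=U_{m-1}\cap\{x\mid\ell_k(x)<-\lambda_m/Q_m\ \text{for all }\ell_k\text{ of this block}\}.$$

This open convex set contains $a_{m+1}$ and $z$. We can therefore choose $b_{m+1}\in U_m$ with $\|b_{m+1}-a_m\|<\delta_m$, off the line $a_{m+1}+\mathbb RD^{(m+1)}$. This completes stage $m$.

Concatenate the blocks and number the points from zero. Each junction point takes its value and gradient from the block that starts there. Let $I_m$ be the set of indices of block $m$, without its last point. The resulting sequence lies in $U_0$ and satisfies (2.1) with $D_{-1}=0$. For $k\in I_m$ we have

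$$|I_m|\le Q_m,\quad \|g_k\|\le Q_m\lambda_m,\quad \|D_{k-1}\|\le\|D_k\|\le\frac{Q_m}{\lambda_m},\quad \frac{\lambda_m}{Q_m}\le f_k\le Q_m\lambda_m. \tag{6.4}$$

All later points lie in $U_m$, so (6.2) holds with $\lambda_m/Q_m$ in place of $\mu_m$. Furthermore,

$$f_k-f_{k+1}\ge\rho t_k+\lambda_m/Q_m. \tag{6.5}$$

Indeed, the margin in the block is $2\lambda_m/Q_m$. At a junction, the terminal value zero has been replaced by a value of at most $Q_{m+1}\lambda_{m+1}\le\lambda_m/Q_m$.

Finally, $\|a_{m+1}-b_{m+1}\|\ge\|a_m-b_m\|-2\delta_m$. Hence $\|a_m-b_m\|\ge r/2$ and $\|a_{m+1}-a_m\|\ge r/4$ for every $m$. The sequence does not converge.

*Step 2: Orthogonal gradients.* We interleave $M$ copies of this sequence in $(\mathbb R^3)^M$. Order the pairs $(k,i)$, $1\le i\le M$, lexicographically. Let $\hat g_{k,i}$ have $g_k$ in slot $i$ and zero in the other slots, and put

$$\hat D_{k,i}=(\underbrace{D_k,\dots,D_k}_{i},D_{k-1},\dots,D_{k-1}).$$

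These vectors satisfy the first two relations in (2.1). Any $M$ consecutive gradients occupy different slots and are therefore mutually orthogonal.

Put $\eta_m=\lambda_mQ_m^{-5}$. For $k\in I_m$ define

$$\hat t_{k,i}=\eta_m\quad(i<M),\qquad \hat t_{k,M}=t_k,\qquad \hat f_{k,i}=f_k+(M-i)\eta_m/2,$$

and

$$\hat x_{k,i}=(x_k,\dots,x_k)-E_{k,i},\qquad E_{k,i}=\sum_{(k',i')\ge(k,i),\ i'<M}\hat t_{k',i'}\hat D_{k',i'} .$$

By (6.4), $Q_{m+1}\ge2Q_m$, and $Q_m\ge20M^2$,

$$\|E_{k,i}\|\le M^{3/2}\sum_{m'\ge m}Q_{m'}^{-3}\le2M^{3/2}Q_m^{-3}\le\tfrac14. \tag{6.6}$$

The increment from $\hat x_{k,i}$ to its successor is $\hat t_{k,i}\hat D_{k,i}$, so the new sequence satisfies all of (2.1). Its points have norm at most $1/2$. It does not converge, because $E_{k,i}\to0$.

For $i<M$, the decrease in value is $\hat t_{k,i}/2$. For $i=M$, it is at least $f_k-f_{k+1}-M\eta_m\ge\rho t_k$, by (6.5). Hence (2.2) holds at every step.

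*Step 3: Interpolation.* We check the hypotheses of Lemma 6.1 for the new data, with index sets $I_m\times\{1,\dots,M\}$ and

$$A_m=Q_m\lambda_m,\qquad \mu_m=\eta_m/2 .$$

The bounds on gradients and values follow from (6.4). The conditions (6.1) follow from (6.3), because $A_m/\mu_m=2Q_m^6$, $\lambda_m\le e^{-Q_m}$, and $80Q^6e^{-Q}\le1$ for $Q\ge40$.

It remains to verify (6.2). Fix $k\in I_m$. The product $\hat g_{k,i}^T\hat D_{k,i'}$ equals $-1$ for $i'\ge i$ and $0$ for $i'<i$. Consequently,

$$\hat f_{k,i'}-\hat\ell_{k,i}(\hat x_{k,i'})=|i-i'|\eta_m/2\ge\mu_m\qquad(i'\ne i).$$

If $j\in I_m\setminus\{k\}$ or $j>\max I_m$, then (6.4) and (6.6) give

$$\hat\ell_{k,i}(\hat x_{j,i'})\le\ell_k(x_j)+M\eta_m+4M^{3/2}\lambda_mQ_m^{-2}\le\ell_k(x_j)+\frac{\lambda_m}{2Q_m}.$$

The margin in Step 1 was $\lambda_m/Q_m$, and $\hat f_{j,i'}\ge f_j$. A margin of at least $\lambda_m/(2Q_m)\ge\mu_m$ therefore remains, and (6.2) holds.

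Embed $(\mathbb R^3)^M$ in $\mathbb R^n$, and let $f$ be given by Lemma 6.1. By (2.1) and (2.2), the new sequence is an FR run for $f$ with exact steps satisfying (1.4). Each line minimizer is unique, because $f$ is convex and its Hessian there is positive definite. This proves (i), and (ii) was shown in Step 2. Since $f\ge0$ and the prescribed values and gradients tend to zero, (iii) follows as well. □

## 7 Conclusion

This paper studies the iterates of conjugate gradient algorithms for convex functions with a Lipschitz gradient. The results can be summarized as follows.

- (i) Sufficient descent and exact steps satisfying the strong Wolfe or YWL conditions do not ensure convergence of the iterates for any $\rho<1/2$, even if the function is $C^\infty$ and coercive. In dimension $3(m+1)$, no rule of memory $m$ that extends the linear conjugate gradient method avoids this failure.
- (ii) For FR with exact steps, both the constant $1/2$ and the dimension three are sharp. Algorithm 2.1 enforces the critical decrease with inexact steps, and its iterates converge whenever a minimizer exists.
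- (iii) The counterexample concerns one admissible choice of steps, namely the exact ones. It makes no assertion about line searches that bound $\alpha_k$, about periodic restarts, or about directions with the trust region property, such as that of [11]. We also do not know whether six is the smallest dimension in which PRP can fail in this way.
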